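\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumpB}{Assumption}
\renewcommand{\theassumpB}{B\arabic{assumpB}}
\newtheorem{assumpC}{Assumption}
\renewcommand{\theassumpC}{C\arabic{assumpC}}

\newcommand{\PP}{\bm{P}}
\newcommand{\EE}{\bm{E}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\ind}{\mathbb{I}}

\begin{document}

\begin{center}
{\bf\Large Combining infinitely many negatively dependent $p$-values:\\ the exact range of the Pakes--Veraverbeke theorem}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

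\begin{abstract}
Sums of heavy-tail transformed $p$-values are popular because their null tails react little to dependence. For an unbounded number of negatively dependent tests, however, this has been known only for calibrators with roughly polynomial tails. This paper settles the question for the maximum cumulative sum with negative drift. Whenever the integrated tail $J$ of the calibrator is subexponential, the Pakes--Veraverbeke formula for independent tests is the exact worst-case tail over a class that contains all negatively orthant dependent sequences. If the left tail is light, the formula holds for every negatively associated sequence if and only if $J$ is subexponential and $J(t+\log(1/J(t)))\sim J(t)$. For a Weibull calibrator this means a shape parameter below $1/2$. For stationary normal statistics with nonpositive correlations, the boundary moves to $2/3$. The proofs rest on a dimension-free inequality: every symmetric monotone test that has level $\alpha<3/4$ for independent $p$-values has level $\alpha$ under negative orthant dependence once the $p$-values are multiplied by $52$.

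\noindent\textit{key words}: Merging function; Negative dependence; P-value combination; Random walk maximum; Subexponential distribution.
\end{abstract}

\section{Introduction}\label{sec:intro}

A global null hypothesis can be tested by transforming each $p$-value to a heavy-tailed scale and adding the results. The harmonic mean $p$-value of Wilson (2019) and the Cauchy combination test of Liu and Xie (2020) are the best-known examples. Their robustness to dependence comes from the catastrophe principle, by which a large sum is caused by a single large term.

Rho (2024) connected these tests to the theory of subexponential distributions and to the merging functions of Vovk and Wang (2020). That paper adds the maximum cumulative sum to the usual statistics, and it allows subexponential calibrators for a fixed number of tests. For a diverging number of tests it returns to regular variation, and it suggests that calibrators outside the consistently varying class cannot control the size.

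The probability literature has the same gap. Geluk and Ng (2006), Ko and Tang (2008) and Geluk and Tang (2009) treat a fixed number of dependent terms. Foss and Richards (2010) allow a light-tailed random number of conditionally independent terms. Tang (2006) and Liu (2009) let the number of terms diverge and show that large deviations are insensitive to negative dependence, but they assume consistent variation. For infinitely many independent terms the answer is complete. The tail of the maximum cumulative sum is given by the formula of Pakes (1975) and Veraverbeke (1977) exactly when the integrated tail is subexponential (Korshunov, 1997). Dependent versions of this theorem use a regenerative, modulated or linear structure (Asmussen, Schmidli and Schmidt, 1999; Mikosch and Samorodnitsky, 2000; Foss, Konstantopoulos and Zachary, 2007). Negative dependence provides no such structure, since it consists only of inequalities. To our knowledge, neither half of the formula has been established under negative dependence for general subexponential tails.

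This paper makes three contributions. First, we compare dependent and independent $p$-values for all symmetric monotone tests at once, with constants that do not depend on the number of tests. Chi, Ramdas and Wang (2024) obtained dimension-free bounds under negative dependence for the Simes test and related order-statistic tests. Second, we use the comparison to prove the upper half of the Pakes--Veraverbeke formula with no tail condition beyond the one needed under independence. In particular, suitably shifted Weibull and log-normal calibrators control the size at small levels, uniformly in the number of tests. Third, we find a necessary and sufficient condition for the lower half. The condition can fail, so insensitivity to negative dependence ends at a definite place inside the subexponential class.

Section \ref{sec:test} defines the test and recalls the independent case. Section \ref{sec:finite} gives the comparison inequality. Sections \ref{sec:infinite} and \ref{sec:exact} treat the two halves of the formula. Section \ref{sec:choice} works out the Weibull case and discusses the choice of calibrator. The proofs are in the Appendices.

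We write $\PP$ and $\EE$ for probability and expectation, $\ind$ for an indicator, $\Leb$ for Lebesgue measure and $\overline\Phi$ for the standard normal survival function. The relation $f\sim g$ means $f/g\to1$. Order statistics are $u_{(1)}\le\cdots\le u_{(n)}$. The variables $V,V_1,V_2,\ldots$ are always independent and uniform on $(0,1)$, and $\bm V_n=(V_1,\ldots,V_n)$.

\section{The cumulative-sum combination test}\label{sec:test}

Under the global null, the $p$-values $\bm U=(U_1,U_2,\ldots)$ are uniform on $(0,1)$ and possibly dependent. Write $\bm U_n=(U_1,\ldots,U_n)$. Throughout, $F$ is a continuous distribution function with $\Fb(t)=1-F(t)>0$ for all $t$ and with a finite negative mean $-a$. Any distribution with a finite mean can be shifted to have a negative one. The calibrator is $q(u)=\inf\{t:\Fb(t)\le u\}$. The calibrated $p$-values $X_i=q(U_i)$ have distribution $F$, and $X_i>t$ if and only if $U_i<\Fb(t)$. Define
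$$S_n=\sum_{i=1}^nX_i,\qquad R_N=\max_{1\le n\le N}S_n,\qquad R_\infty=\sup_{n\ge1}S_n.$$
The statistic $R_N/N$ is the equally weighted maximum cumulative sum of Rho (2024). In risk theory, $\PP(R_\infty>t)$ is the ruin probability with initial capital $t$. Put
$$J_N(t)=\int_t^{t+aN}\Fb(y)\,dy,\qquad J(t)=J_\infty(t)=\int_t^\infty\Fb(y)\,dy,$$
and let $F_I$ be the distribution on $[0,\infty)$ with tail $\min\{1,J(t)\}$.

A distribution $G$ on $[0,\infty)$ is {\it subexponential}, $G\in\mathcal S$, if $\overline{G*G}(t)\sim2\overline G(t)$. It is then {\it long-tailed}: $\overline G(t+y)\sim\overline G(t)$ for every fixed $y$. We write $F\in\mathcal S^*$ if $\int_0^t\Fb(t-y)\Fb(y)\,dy\sim2J(0)\Fb(t)$. This implies that $F$ is long-tailed and $F_I\in\mathcal S$ (Kl\"uppelberg, 1988). The class $\mathcal S^*$ contains the shifted log-normal, heavy-tailed Weibull and finite-mean Pareto distributions. Both $\mathcal S$ and $\mathcal S^*$ are closed under asymptotic proportionality of tails; see Foss, Korshunov and Zachary (2013, Chapter 3).

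\begin{proposition}\label{prop:classical}
Let the $p$-values be independent.
\begin{enumerate}[{\normalfont(i)}]
\item {\normalfont(Pakes, 1975; Veraverbeke, 1977; Korshunov, 1997)} The relation
\begin{equation}\label{eq:PV}
\PP(R_\infty>t)\sim J(t)/a\qquad\text{as }t\to\infty
\end{equation}
holds if and only if $F_I\in\mathcal S$.
\item {\normalfont(Korshunov, 2002; see Denisov, Foss and Korshunov, 2010, Theorem 3)} If $F\in\mathcal S^*$, then $\PP(R_N>t)\sim J_N(t)/a$ as $t\to\infty$, uniformly in $N\ge1$.
\end{enumerate}
\end{proposition}

These formulas suggest the combined $p$-value
\begin{equation}\label{eq:T}
T_N(\bm U)=\min\{1,J_N(R_N)/a\},\qquad 1\le N\le\infty.
\end{equation}
With $N=\infty$, the test monitors an endless stream of $p$-values and rejects when the cumulative sum first crosses a fixed boundary. Following Rho (2024), a combining function $T$ is {\it tail-precise} for a class of joint distributions if the supremum of $\PP(T\le\alpha)$ over the class is asymptotic to $\alpha$ as $\alpha\downarrow0$.

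\section{Symmetric merging functions with a finite number of tests}\label{sec:finite}

Our first assumption limits how often several $p$-values are small together.

\begin{assumpB}\label{B1}
There is $M\ge1$ such that, for every finite index set $I$ and all $u_i>0$,
$$\PP(U_i\le u_i\text{ for all }i\in I)\le\prod_{i\in I}(Mu_i).$$
\end{assumpB}

With $M=1$ this is negative lower orthant dependence. It holds in particular if $\bm U$ is {\it negatively associated} (NA), meaning that bounded nondecreasing functions of two disjoint finite sets of coordinates always have nonpositive covariance. Random permutations and normal vectors with nonpositive correlations are NA. Independent unions of NA families are NA, and so are nondecreasing functions, or nonincreasing functions, of disjoint parts of an NA family (Joag-Dev and Proschan, 1983).

A Borel set $D\subset(0,1)^n$ is a {\it lower set} if lowering coordinates never leads out of $D$. It is {\it symmetric} if it is invariant under permutations of the coordinates.

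\begin{theorem}\label{thm:comparison}
Let $n\ge1$.
\begin{enumerate}[{\normalfont(i)}]
\item Let $\bm U_n$ satisfy Assumption \ref{B1}, and put $K=52M$. For every symmetric lower set $D$ with $\PP(\bm V_n/K\in D)<3/4$,
$$\PP(\bm U_n\in D)\le\PP(\bm V_n/K\in D).$$
Consequently, every symmetric lower set satisfies
\begin{equation}\label{eq:comparison}
\PP(\bm U_n\in D)\le\tfrac43\,\PP(\bm V_n/K\in D).
\end{equation}
Both inequalities remain true if the law of $\bm U_n$ is replaced by any measure on $(0,1)^n$ of total mass at most one that satisfies the inequalities in Assumption \ref{B1}.
\item Conversely, let $\bm U_n$ be exchangeable, and let $C,K\ge1$. If $\PP(\bm U_n\in D)\le C\PP(\bm V_n/K\in D)$ for all symmetric lower sets, then Assumption \ref{B1} holds with $M=CK$.
\end{enumerate}
\end{theorem}

Taking $D$ to be a rejection region gives a statement about merging functions.

\begin{corollary}\label{cor:merging}
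Let $T$ be a symmetric nondecreasing Borel function on $[0,1]^n$ with $\PP(T(\bm V_n)\le\alpha)\le\alpha$, where $\alpha<3/4$. Under Assumption \ref{B1},
$$\PP\big(T(\min\{52MU_1,1\},\ldots,\min\{52MU_n,1\})\le\alpha\big)\le\alpha.$$
\end{corollary}

\begin{remark}
The constant $52$ is not optimized. For the Simes function, Chi, Ramdas and Wang (2024) obtain $3.4$ under a weaker form of negative dependence, and our union bound over the $k$ smallest $p$-values follows theirs. What matters below is that Theorem \ref{thm:comparison} covers every symmetric monotone event and rescales the $p$-values, not the calibrated values. Dividing a $p$-value by $K$ multiplies $\Fb$ by $K$ in the far tail. Multiplying $X_i$ by a constant would change the order of a Weibull tail.
\end{remark}

\begin{remark}
Symmetry cannot be dropped. Take $m$ independent blocks of $b>K$ tests. In each block, place one uniform $p$-value in each interval $((j-1)/b,j/b)$, in random order. This family is NA, and every block contains a $p$-value below $1/b$. For $\bm V_n/K$ the same event has probability $\{1-(1-K/b)^b\}^m$, which tends to zero with $m$. Assumption \ref{B1} is a continuous analogue of the spread condition used by Frankston, Kahn, Narayanan and Park (2021), where general monotone events cost a logarithmic factor.
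\end{remark}

\section{When the number of tests is unbounded}\label{sec:infinite}

Assumption \ref{B1} alone does not preserve the drift of $S_n$. For example, let $U_i=V_i/M$ for all $i$ with probability $1/M$, and let $U_i=M^{-1}+(1-M^{-1})V_i$ for all $i$ otherwise. If $M$ is large, then $R_\infty=\infty$ with probability $1/M$. We therefore require positive dependence to fade with distance.

\begin{assumpB}\label{B2}
There are $M\ge1$ and a sequence $\psi(d)\ge0$ tending to zero such that, for every $I=\{i_1<\cdots<i_k\}$ and all $u_i>0$,
$$\PP(U_i\le u_i\text{ for all }i\in I)\le M\,\Psi(I)\prod_{i\in I}u_i,\qquad\Psi(I)=\prod_{l=2}^k\{1+\psi(i_l-i_{l-1})\}.$$
\end{assumpB}

Let $\mathcal U_{M,\psi}$ be the class of sequences of uniform variables that satisfy Assumption \ref{B2} with the given $M$ and $\psi$. A finite family can be completed to such a sequence by appending independent $p$-values. With $\psi=0$, the assumption is one of the two inequalities that define {\it extended negative dependence} (Liu, 2009). Thus it covers all negatively orthant dependent and all NA sequences.

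Some positive dependence is also covered. Consider a stationary Markov chain of $p$-values whose transition density is bounded away from zero and infinity. Its $d$-step density tends to one uniformly, and the uniform distance can serve as $\psi(d)$. Positively correlated normal statistics are excluded, as they are by the conditions for subexponential calibrators in Rho (2024, Theorem 3.1).

\begin{theorem}\label{thm:upper}
Fix $M$ and $\psi$, and consider either of the following cases.
\begin{enumerate}[{\normalfont(I)}]
\item $F_I\in\mathcal S$ and $N=\infty$.
\item $F\in\mathcal S^*$ and $N$ is finite.
\end{enumerate}
Then, as $t\to\infty$, and uniformly in $N$ in case {\normalfont(II)},
\begin{equation}\label{eq:bigjump}
\sup_{\bm U\in\mathcal U_{M,\psi}}\PP(R_N>t,\ X_n\le t+an\text{ for all }n\le N)=o(J_N(t))
\end{equation}
and
\begin{equation}\label{eq:worst}
\sup_{\bm U\in\mathcal U_{M,\psi}}\PP(R_N>t)\sim J_N(t)/a.
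\end{equation}
\end{theorem}

Equation (\ref{eq:bigjump}) is the catastrophe principle for an unbounded number of tests. A false rejection requires one term large enough to overcome both the threshold and the accumulated drift.

\begin{corollary}\label{cor:size}
If $F_I\in\mathcal S$, then $T_\infty$ is tail-precise for $\mathcal U_{M,\psi}$. If $F\in\mathcal S^*$, then
$$\lim_{\alpha\downarrow0}\ \sup_{1\le N\le\infty}\Big|\frac1\alpha\sup_{\bm U\in\mathcal U_{M,\psi}}\PP(T_N(\bm U)\le\alpha)-1\Big|=0.$$
\end{corollary}

\begin{remark}
For calibrators with a finite mean, the results in Section 5 of Rho (2024) need regular variation. When the index exceeds one, they also need a level that decreases polynomially in $N$. Corollary \ref{cor:size} needs neither, because the calibrator has a negative mean and the critical value allows for the drift. Moreover, $J_N(t)/a\le N\Fb(t)$. Hence, for $F\in\mathcal S^*$, the critical value $q(\alpha/N)/N$ of that paper gives size at most $(1+o(1))\alpha$ for both $S_N/N$ and $R_N/N$, uniformly in $N$.
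\end{remark}

\section{When the size is exact under negative dependence}\label{sec:exact}

Theorem \ref{thm:upper} shows that negative dependence cannot increase the tail to first order. We now ask whether it can decrease it. A heavy left tail could cancel a large term directly, so we exclude that possibility.

\begin{assumpC}\label{C1}
$\EE e^{-\lambda X_1}<\infty$ for some $\lambda>0$.
\end{assumpC}

Every calibrator that is bounded below satisfies Assumption \ref{C1}.

\begin{theorem}\label{thm:exact}
Under Assumption \ref{C1}, the following are equivalent.
\begin{enumerate}[{\normalfont(a)}]
\item The formula (\ref{eq:PV}) holds for every NA sequence of uniform $p$-values.
\item The formula (\ref{eq:PV}) holds whenever both $(U_i)$ and $(1-U_i)$ satisfy Assumption \ref{B2}.
\item $F_I\in\mathcal S$ and
\begin{equation}\label{eq:log}
J\Big(t+\log\frac1{J(t)}\Big)\sim J(t)\qquad\text{as }t\to\infty.
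\end{equation}
\end{enumerate}
\end{theorem}

Negative orthant dependence in both orthants and extended negative dependence lie between the classes in (a) and (b). Condition (c) is therefore necessary and sufficient for each of them too. The implication from (a) to (c) does not use Assumption \ref{C1}.

The logarithm has a simple origin. A rejection has probability of order $J(t)$. An event of that probability can also lower the sum of the preceding terms by an amount of order $\log(1/J(t))$, and negative association allows the two events to coincide. Condition (\ref{eq:log}) says that a shift of this size does not matter.

\section{The choice of calibrator from the size perspective}\label{sec:choice}

Condition (\ref{eq:log}) holds for log-normal and finite-mean Pareto calibrators. The Weibull family contains the boundary. Let
\begin{equation}\label{eq:weibull}
q(u)=\{\log(1/u)\}^{1/\kappa}-c,\qquad0<\kappa<1,\qquad a=c-\Gamma(1+1/\kappa)>0.
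\end{equation}
With $\ell(t)=t^{1-\kappa}/\kappa$ we have $J(t)\sim\ell(t)\Fb(t)$, and hence
\begin{equation}\label{eq:scale}
J(t+x\ell(t))/J(t)\to e^{-x}\quad(x\ge0),\qquad\log(1/J(t))\sim t^\kappa.
\end{equation}
Thus (\ref{eq:log}) holds if and only if $\kappa<1/2$. The counterexample that proves Theorem \ref{thm:exact} is not stationary. The next theorem shows that the failure also occurs for stationary sequences, and even for one-sided $Z$-tests.

\begin{theorem}\label{thm:weibull}
Let the calibrator be (\ref{eq:weibull}).
\begin{enumerate}[{\normalfont(i)}]
\item For every NA sequence, all limit points of $\PP(R_\infty>t)/J(t)$ as $t\to\infty$ lie in $[1/c,1/a]$.
\item If $\kappa>1/2$ and $a<a'<c$, some stationary NA sequence has $\limsup\PP(R_\infty>t)/J(t)\le1/a'$.
\item Let $U_i=\overline\Phi(Z_i)$, where $(Z_i)$ is a stationary Gaussian sequence with standard margins and correlations $r_j\le0$, $j\ge1$. If $\kappa\le2/3$, then (\ref{eq:PV}) holds. If $\kappa>2/3$ and $r_j=-\varepsilon j^{-\beta}$, with $1<\beta<\kappa/(2-2\kappa)$ and $0<2\varepsilon\sum_jj^{-\beta}\le1$, then
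$$\PP(R_\infty>t)\sim J(t)/c.$$
\end{enumerate}
\end{theorem}

\begin{table}[htbp]
\centering
\begin{tabular}{l|l}
\hline\hline
Class of sequences & Does (\ref{eq:PV}) hold for the whole class?\\\hline
Independent & yes, for all $\kappa<1$\\
Stationary Gaussian, nonpositive correlations & if and only if $\kappa\le2/3$\\
Stationary NA & yes if $\kappa<1/2$, no if $\kappa>1/2$\\
NA, or extended negatively dependent & if and only if $\kappa<1/2$\\
\hline\hline
\end{tabular}
\caption{The Pakes--Veraverbeke formula for the Weibull calibrator (\ref{eq:weibull}). Its upper half holds in every row for every $\kappa$. The case $\kappa=1/2$ in the third row is not settled here.}\label{table:weibull}
\end{table}

Table \ref{table:weibull} collects the Weibull results. For small significance levels, the theory gives two recommendations.
\begin{enumerate}
\item If only size control matters, any calibrator in $\mathcal S^*$ can be shifted to a negative mean and used in (\ref{eq:T}). The level need not be tied to the number of tests.
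\item If the test should also use its full level under negative dependence, the calibrator should satisfy (\ref{eq:log}). With a Weibull shape above $1/2$, the size can fall to nearly $(a/c)\alpha$, which is a small fraction of $\alpha$ when the drift is small.
\end{enumerate}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Asmussen, S., H. Schmidli, and V. Schmidt (1999). Tail probabilities for non-standard risk and queueing processes with subexponential jumps. {\em Advances in Applied Probability} 31, 422--447.
\item Chi, Z., A. Ramdas, and R. Wang (2024). Multiple testing under negative dependence. arXiv:2212.09706.
\item Denisov, D., S. Foss, and D. Korshunov (2010). Asymptotics of randomly stopped sums in the presence of heavy tails. {\em Bernoulli} 16, 971--994.
\item Foss, S., T. Konstantopoulos, and S. Zachary (2007). Discrete and continuous time modulated random walks with heavy-tailed increments. {\em Journal of Theoretical Probability} 20, 581--612.
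\item Foss, S., D. Korshunov, and S. Zachary (2013). {\em An Introduction to Heavy-Tailed and Subexponential Distributions}, 2nd ed. Springer.
\item Foss, S. and A. Richards (2010). On sums of conditionally independent subexponential random variables. {\em Mathematics of Operations Research} 35, 102--119.
\item Frankston, K., J. Kahn, B. Narayanan, and J. Park (2021). Thresholds versus fractional expectation-thresholds. {\em Annals of Mathematics} 194, 475--495.
\item Geluk, J. and K. W. Ng (2006). Tail behavior of negatively associated heavy-tailed sums. {\em Journal of Applied Probability} 43, 587--593.
\item Geluk, J. and Q. Tang (2009). Asymptotic tail probabilities of sums of dependent subexponential random variables. {\em Journal of Theoretical Probability} 22, 871--882.
\item Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. {\em Proceedings of the Cambridge Philosophical Society} 56, 13--20.
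\item Joag-Dev, K. and F. Proschan (1983). Negative association of random variables with applications. {\em The Annals of Statistics} 11, 286--295.
\item Kl\"uppelberg, C. (1988). Subexponential distributions and integrated tails. {\em Journal of Applied Probability} 25, 132--141.
\item Ko, B. and Q. Tang (2008). Sums of dependent nonnegative random variables with subexponential tails. {\em Journal of Applied Probability} 45, 85--94.
\item Korshunov, D. (1997). On distribution tail of the maximum of a random walk. {\em Stochastic Processes and their Applications} 72, 97--103.
\item Korshunov, D. (2002). Large-deviation probabilities for maxima of sums of independent random variables with negative mean and subexponential distribution. {\em Theory of Probability and Its Applications} 46, 355--366.
\item Liu, L. (2009). Precise large deviations for dependent random variables with heavy tails. {\em Statistics \& Probability Letters} 79, 1290--1298.
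\item Liu, Y. and J. Xie (2020). Cauchy combination test: a powerful test with analytic p-value calculation under arbitrary dependency structures. {\em Journal of the American Statistical Association} 115, 393--402.
\item Mikosch, T. and G. Samorodnitsky (2000). The supremum of a negative drift random walk with dependent heavy-tailed steps. {\em The Annals of Applied Probability} 10, 1025--1064.
\item Pakes, A. G. (1975). On the tails of waiting-time distributions. {\em Journal of Applied Probability} 12, 555--564.
\item Rho, Y. (2024). Heavy-tailed $p$-value combinations from the perspective of extreme value theory. arXiv preprint.
\item Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. {\em Transactions of the American Mathematical Society} 82, 323--339.
\item Tang, Q. (2006). Insensitivity to negative dependence of the asymptotic behavior of precise large deviations. {\em Electronic Journal of Probability} 11, 107--120.
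\item Veraverbeke, N. (1977). Asymptotic behaviour of Wiener--Hopf factors of a random walk. {\em Stochastic Processes and their Applications} 5, 27--37.
\item Vovk, V. and R. Wang (2020). Combining p-values via averaging. {\em Biometrika} 107, 791--808.
\item Wilson, D. J. (2019). The harmonic mean p-value for combining dependent tests. {\em Proceedings of the National Academy of Sciences} 116, 1195--1200.
\item Zachary, S. (2004). A note on Veraverbeke's theorem. {\em Queueing Systems} 46, 9--14.
\end{list}}

\appendix
\section*{APPENDICES}

\section{The comparison inequality}

\begin{lemma}\label{lem:box}
Let $\mu$ be a finite measure on $(0,1)^k$ with $\mu\{y:y\le x\}\le\prod_i(Mx_i)$ for all $x\in(0,\infty)^k$. Then $\mu(D)\le(eM)^k\Leb(D)$ for every lower set $D$.
\end{lemma}

\begin{proof}
If $y\in D$, the box $\prod_i[y_i,ey_i]$ lies in $eD$ and has measure one under $dx/\prod_ix_i$. By Fubini's theorem,
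$$\mu(D)\le\int_{eD}\mu\{y:y\le x\}\frac{dx}{\prod_ix_i}\le M^k\Leb(eD).\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comparison}]
(i) Let $\mu$ be the law of $\bm U_n$, or any measure as in the statement. Put $\bm W=\bm V_n/K$, $g_j=3j/(Kn)$ and $G=\{W_{(j)}\le g_j\text{ for all }j\}$. The $j$th inequality in $G$ can fail only if $3j<n$ and a binomial variable $B$ with parameters $n$ and $3j/n$ is at most $j-1$. This has probability at most $3^{j-1}\EE3^{-B}\le3^{j-1}e^{-2j}$. Summing over $j$ gives
$$\PP(G)\ge1-\frac1{e^2-3}>\frac34.$$

Suppose that $\PP(\bm W\in D)<3/4$. Then $(g_1,\ldots,g_n)\notin D$. For $1\le k\le n$, define the symmetric lower set
$$D_k=\{x\in(0,g_k]^k:(x_1,\ldots,x_k,g_{k+1},\ldots,g_n)\in D\}.$$
If $u\in D$, then $u_{(k)}\le g_k$ for some $k$, since otherwise $(g_1,\ldots,g_n)\in D$. For the largest such $k$ we have $(u_{(1)},\ldots,u_{(k)})\in D_k$. A union bound over sets of $k$ coordinates and Lemma \ref{lem:box} give
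\begin{equation}\label{eq:head}
\mu(D)\le\sum_{k=1}^n\binom nk(eM)^k\Leb(D_k).
\end{equation}

Let $H_k=\{(W_{(1)},\ldots,W_{(k)})\in D_k\}$. The events $H_k$ and $G$ are decreasing in the independent variables $W_i$, and together they imply $\bm W\in D$. Such events are positively correlated (Harris, 1960), so $\PP(\bm W\in D)\ge\frac34\PP(H_k)$. The event $H_k$ occurs if exactly $k$ coordinates of $\bm W$ are at most $g_k/3=k/(Kn)$ and they form a point of $D_k/3\subset D_k$. Therefore
$$\PP(H_k)\ge\binom nk\Big(\frac K3\Big)^k\Leb(D_k)\Big(1-\frac kn\Big)^{n-k}\ge\binom nk\Big(\frac K{3e}\Big)^k\Leb(D_k).$$
Since $3e^2M/K<3/7$, substitution in (\ref{eq:head}) yields
$$\mu(D)\le\frac43\PP(\bm W\in D)\sum_{k\ge1}\Big(\frac37\Big)^k=\PP(\bm W\in D).$$
If $\PP(\bm W\in D)\ge3/4$, then (\ref{eq:comparison}) follows from $\mu(D)\le1$.

(ii) Fix $u_1,\ldots,u_k$. Let $\chi(x)$ count the tuples of distinct indices $(i_1,\ldots,i_k)$ with $x_{i_l}\le u_l$ for all $l$. Each set $\{\chi\ge j\}$ is a symmetric lower set, so $\EE\chi(\bm U_n)\le C\EE\chi(\bm V_n/K)$. Dividing by the number of tuples and using exchangeability gives $\PP(U_l\le u_l,\ l\le k)\le C\prod_l(Ku_l)$.
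\end{proof}

\section{The upper half of the formula}

Put $\psi_*=\max_d\psi(d)$, $L=2M(1+\psi_*)^2$ and, from now on, $K=52L$. Every sequence in $\mathcal U_{M,\psi}$ satisfies Assumption \ref{B1} with constant $L$. The next lemma shows that this remains true after an exponential change of measure. It is essential that $L$ does not depend on $f$.

\begin{lemma}\label{lem:tilt}
Let $f$ be nonincreasing and bounded below on $(0,1)$, with $\int f<0$ and $\int e^{\lambda_0f}<\infty$ for some $\lambda_0>0$. There are $\lambda>0$, $\theta\in(0,1)$ and $C$, depending only on $f$, $M$ and $\psi$, such that
\begin{equation}\label{eq:tilt}
\EE\Big[e^{\lambda\sum_{i\le n}f(U_i)};\ U_i\le u_i\text{ for all }i\in I\Big]\le C\theta^n\prod_{i\in I}(Lu_i)
\end{equation}
for all $\bm U\in\mathcal U_{M,\psi}$, all $n$ and $I=\emptyset$. If $f$ is bounded, the constants can be chosen so that (\ref{eq:tilt}) holds for all $I\subset\{1,\ldots,n\}$ and all $u_i>0$.
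\end{lemma}

\begin{proof}
Choose $b>0$ with $f\ge-b$, and then $\beta$ with $b+\int f<\beta<b$. Let $g=e^{\lambda(f+b)}-1\ge0$ and $\bar g=\int g$. As $\lambda\downarrow0$, we have $\bar g/\lambda\to b+\int f$. Since $\psi(d)\to0$,
$$r:=\bar g\sum_{d\ge1}\{1+\psi(d)\}e^{-\lambda\beta d}\longrightarrow\frac{b+\int f}\beta<1.$$
Fix $\lambda$ with $r<1$, and also with $g\le1$ if $f$ is bounded.

Write the exponential in (\ref{eq:tilt}) as $e^{-\lambda bn}\prod_{i\le n}\{1+g(U_i)\}$. Bound the factors with $i\in I$ by $2$, and expand the others over subsets $H$ of $\{1,\ldots,n\}\setminus I$. Each set $\{g>y\}$ is an interval with left end $0$. Writing $g=\int_0^\infty\ind_{\{g>y\}}dy$ and using Assumption \ref{B2}, we obtain
$$\EE\Big[\prod_{i\in H}g(U_i);\ U_i\le u_i\text{ for all }i\in I\Big]\le M\Psi(H\cup I)\,\bar g^{|H|}\prod_{i\in I}u_i.$$
At most $2|I|$ consecutive pairs in $H\cup I$ meet $I$, so $\Psi(H\cup I)\le(1+\psi_*)^{2|I|}\Psi(H)$. A set $H=\{i_1<\cdots<i_k\}$ is determined by its gaps $i_1,i_2-i_1,\ldots,i_k-i_{k-1}$, whose sum is at most $n$. Hence
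$$\sum_H\bar g^{|H|}\Psi(H)\le e^{\lambda\beta n}\sum_{k\ge0}r^k.$$
This proves (\ref{eq:tilt}) with $C=M/(1-r)$ and $\theta=e^{-\lambda(b-\beta)}$.
\end{proof}

For the rest of this appendix we are in case (I) or (II) of Theorem \ref{thm:upper}. In case (II), all limits and constants are uniform in $N$. Put
$$s=a/4,\qquad\widetilde J_N(x)=\int_x^{x+2sN}\Fb(y)\,dy\le J_N(x).$$
The function $J$ is long-tailed in case (I), and $\Fb$ is long-tailed in case (II). It follows that $J_N(x+y)\sim J_N(x)$ and $\widetilde J_N(x+y)\sim\widetilde J_N(x)$ for fixed $y$. Moreover, for every $\delta>0$,
\begin{equation}\label{eq:potter}
J_N(x-w)\le C_\delta e^{\delta w}J_N(x)\qquad(x\in\mathbb R,\ w\ge0).
\end{equation}
Indeed, the ratio $J(y-1)/J(y)$ in case (I), or $\Fb(y-1)/\Fb(y)$ in case (II), is bounded and tends to one as $|y|\to\infty$.

\begin{lemma}\label{lem:indep}
Let $A>0$ be so large that $Y_i^*=(q(V_i/K)-A)^+$ has mean $m<s/2$, and let $\Sigma_n^*=\sum_{i\le n}Y_i^*$. Then
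\begin{equation}\label{eq:harmonic}
\sum_{n\le2N}\frac1n\PP(\Sigma_n^*>x+sn)\le\Big(\frac K{s-2m}+o(1)\Big)\widetilde J_N(x)\qquad\text{as }x\to\infty.
\end{equation}
Furthermore, there is $C$ such that
\begin{equation}\label{eq:single}
\PP(\Sigma_n^*>x+sn)\le CnJ_N(x)\qquad(x\in\mathbb R,\ n\le N).
\end{equation}
\end{lemma}

\begin{proof}
For $y\ge0$ we have $\PP(Y_1^*>y)=\min\{1,K\Fb(y+A)\}$. In particular, $0<m\le KJ(A)$.

In case (I), let $W=\sup_{n\ge0}(\Sigma_n^*-sn)$. By the identity of Spitzer (1956), $W$ is compound Poisson with L\'evy measure $\nu=\sum_nn^{-1}\PP(\Sigma_n^*-sn\in\cdot\,)$ on $(0,\infty)$. One jump larger than $x$ forces $W>x$. Together with Proposition \ref{prop:classical}(i), this gives
$$1-e^{-\nu(x,\infty)}\le\PP(W>x)\sim\frac{KJ(x)}{s-m},$$
which implies (\ref{eq:harmonic}). (The classical results in Proposition \ref{prop:classical} do not require a continuous distribution.)

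In case (II), apply Proposition \ref{prop:classical}(ii) to the increments $Y_i^*-2m$. It gives $\PP(\Sigma_n^*-2mn>y)\le(K+o(1))n\Fb(y)$ as $y\to\infty$, uniformly in $n$. Take $y=x+(s-2m)n$ and use $\sum_{n\le2N}\Fb(x+(s-2m)n)\le\widetilde J_N(x)/(s-2m)$.

For $x$ above some $x_0$, (\ref{eq:single}) follows by keeping one term of (\ref{eq:harmonic}). For $x\le x_0$ it follows from $J_N(x)\ge J_1(x_0)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
All bounds below are uniform over $\mathcal U_{M,\psi}$. Fix $\epsilon\in(0,s)$. Choose $A$ so large that $f=\max\{-A,\min\{q,A\}\}+a-\epsilon$ has $\int f<0$ and that $m<\epsilon/2$ in Lemma \ref{lem:indep}. Define
$$B_n=\sum_{i\le n}f(U_i),\qquad Y_i=(X_i-A)^+,\qquad\Sigma_n=\sum_{i\le n}Y_i,\qquad\Delta_n=\Sigma_n-\max_{i\le n}Y_i,$$
and define $\Delta_n^*$ in the same way from the $Y_i^*$. Then $S_n\le B_n+\Sigma_n-(a-\epsilon)n$. Both $\Sigma_n$ and $\Delta_n$ are nondecreasing in $n$, and both are symmetric nonincreasing functions of $\bm U_n$.

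Fix an integer $h>0$ and let $t>h$. The event $\{R_N>t\}$ lies in $E_1\cup E_2\cup E_3$, where
\begin{align*}
E_1&=\{X_n>t-h+(a-2\epsilon)n\text{ for some }n\le N\},\\
E_2&=\{\Sigma_n>t-h+(a-\epsilon)n\text{ and }\Delta_n>\epsilon n\text{ for some }n\le N\},\\
E_3&=\{B_n>h\text{ and }\Sigma_n>t-B_n+sn\text{ for some }n\le N\}.
\end{align*}
To see this, suppose that $S_n>t$. If $B_n>h$, then $E_3$ occurs. If $B_n\le h$ and $\Delta_n>\epsilon n$, then $E_2$ occurs. Otherwise $\max_{i\le n}Y_i>t-h+(a-2\epsilon)n$, and $E_1$ occurs.

{\it The event $E_1$.} Comparing sums with integrals gives
\begin{align}
\PP(E_1,\ X_n\le t+an\text{ for all }n\le N)&\le\sum_{n\le N}\{\Fb(t-h+(a-2\epsilon)n)-\Fb(t+an)\}\notag\\
&\le\frac{J_N(t-h)}{a-2\epsilon}-\frac{J_N(t+a)}a\notag\\
&=\Big(\frac1{a-2\epsilon}-\frac1a+o(1)\Big)J_N(t).\label{eq:E1}
\end{align}

{\it The event $E_2$.} Put $x=t-h$. If the condition in $E_2$ holds at $n$, then $\Sigma_j>x+sj$ and $\Delta_j>\epsilon j/2$ for all $j\in[n,2n]$, because $2s\le a-\epsilon$. Also $\sum_{j=n}^{2n}1/j\ge1/2$. For each fixed $j$ these two inequalities define a symmetric lower set, so (\ref{eq:comparison}) gives
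$$\PP(E_2)\le\frac83\sum_{j\le2N}\frac1j\PP(\Sigma_j^*>x+sj,\ \Delta_j^*>\epsilon j/2).$$
For $i\le j$, consider the event that $Y_i^*>x+sj$ while the other $j-1$ terms sum to at most $\epsilon j/2$. These $j$ events are disjoint. By Markov's inequality, for large $x$,
$$\PP(\Sigma_j^*>x+sj,\ \Delta_j^*\le\epsilon j/2)\ge j(1-2m/\epsilon)K\Fb(x+A+sj).$$
We also have $\sum_{j\le2N}\Fb(x+A+sj)\ge\widetilde J_N(x+A+s)/s\sim\widetilde J_N(x)/s$. Subtracting from (\ref{eq:harmonic}) yields
\begin{equation}\label{eq:E2}
\PP(E_2)\le\frac{8K}3\Big(\frac1{s-2m}-\frac{1-2m/\epsilon}s+o(1)\Big)J_N(t).
\end{equation}

{\it The event $E_3$.} Take $\lambda$, $\theta$ and $C$ from Lemma \ref{lem:tilt}. The measure $D\mapsto\EE[e^{\lambda B_n};\bm U_n\in D]/(C\theta^n)$ has mass at most one and satisfies the inequalities in Assumption \ref{B1} with constant $L$. Hence (\ref{eq:comparison}) applies to it, and
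$$\PP(B_n>w,\ \Sigma_n>y)\le\tfrac43C\theta^ne^{-\lambda w}\PP(\Sigma_n^*>y).$$
Split $E_3$ according to $n$ and the integer $w\ge h$ with $w<B_n\le w+1$. By (\ref{eq:single}) and by (\ref{eq:potter}) with $\delta=\lambda/2$,
\begin{equation}\label{eq:E3}
\PP(E_3)\le C'\sum_{n\ge1}n\theta^n\sum_{w\ge h}e^{-\lambda w}J_N(t-w-1)\le C''e^{-\lambda h/2}J_N(t),
\end{equation}
where $C''$ does not depend on $h$ or $t$.

Add (\ref{eq:E1})--(\ref{eq:E3}) and divide by $J_N(t)$. Let $t\to\infty$, then $h\to\infty$, then $A\to\infty$, and finally $\epsilon\downarrow0$. In the third step $m\to0$ while $K$ stays fixed. This proves (\ref{eq:bigjump}). Since $\sum_{n\le N}\Fb(t+an)\le J_N(t)/a$, the upper bound in (\ref{eq:worst}) follows. The lower bound follows from Proposition \ref{prop:classical}, because independent $p$-values belong to $\mathcal U_{M,\psi}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:size}]
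For small $\alpha$, let $t_\alpha$ be the smallest solution of $J_N(t)=a\alpha$. Since $J_N\ge J_1>0$, we have $t_\alpha\to\infty$ uniformly in $N$. The event $\{T_N\le\alpha\}=\{R_N\ge t_\alpha\}$ lies between $\{R_N>t_\alpha\}$ and $\{R_N>t_\alpha-1\}$. Apply (\ref{eq:worst}) to both.
\end{proof}

\section{The lower half of the formula}

When $F_I\in\mathcal S$, we have $\Fb(t)\le J(t-1)-J(t)=o(J(t))$ and, for every $b>0$,
\begin{equation}\label{eq:sumint}
\sum_{n\ge1}\Fb(t+bn)\sim J(t)/b.
\end{equation}
Let $\varphi(y)$ be the supremum of $\PP(R_\infty>y)$ over NA sequences. By Theorem \ref{thm:upper}, $\varphi(y)\to0$ as $y\to\infty$.

\begin{lemma}\label{lem:reduce}
Let $F_I\in\mathcal S$, let $\bm U$ be NA, and let $a<a'<a''$. Suppose that, along a sequence $t\to\infty$, sets $\mathcal N_t$ of positive integers satisfy
\begin{equation}\label{eq:depressed}
\sup_{n\in\mathcal N_t}\PP(S_{n-1}>-a''n\mid X_n>t+an)\to0.
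\end{equation}
Then, along this sequence,
$$\PP(R_\infty>t)\le\sum_{n\in\mathcal N_t}\Fb(t+a'n)+\sum_{n\notin\mathcal N_t}\Fb(t+an)+o(J(t)).$$
\end{lemma}

\begin{proof}
By (\ref{eq:bigjump}), $\PP(R_\infty>t)\le\sum_n\PP(R_\infty>t,\,X_n>t+an)+o(J(t))$. Put $\epsilon=a''-a'$. If $X_n\le t+a'n$ and $S_{n-1}\le-a''n$, then $S_n\le t-\epsilon n$. In that case $R_\infty>t$ requires $\max_{j<n}S_j>t$ or $\sup_{j>n}(S_j-S_n)>\epsilon n$. These two events are increasing in the $X_i$ with $i\ne n$. By negative association, their probabilities given $X_n>t+an$ are at most $\varphi(t)$ and $\varphi(\epsilon n)$. For $n\in\mathcal N_t$, the $n$th term is therefore at most
$$\Fb(t+a'n)+\Fb(t+an)\{o(1)+\varphi(\epsilon n)\}.$$
Finally, $\sum_n\Fb(t+an)\varphi(\epsilon n)\le j\Fb(t)+\varphi(\epsilon j)J(t)/a$ for every $j$, so this sum is $o(J(t))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
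Write $\rho(t)=\log(1/J(t))$. An NA sequence satisfies both conditions in (b) with $M=1$ and $\psi=0$, so (b) implies (a).

{\it (c) implies (b).} We follow the usual single-jump lower bound (see Zachary, 2004), with an exponential estimate in place of independence. Fix $a'>a$ and choose $A$ with $\EE\min\{X_1,A\}>-a'$. By Assumption \ref{C1}, Lemma \ref{lem:tilt} applies with $I=\emptyset$ to the sequence $(1-U_i)$ and the function $f(v)=-\min\{q(1-v),A\}-a'$. Markov's inequality and a sum over $n$ give
\begin{equation}\label{eq:lowdev}
\PP(S_n<-a'n-h\text{ for some }n)\le Ce^{-\lambda h}\qquad(h>0).
\end{equation}
Take $h=j\rho(t)$ for a fixed integer $j\ge2/\lambda$. The right side of (\ref{eq:lowdev}) is then $O(J(t)^2)$. Since $\rho$ is increasing, $j$ applications of (\ref{eq:log}) give $J(t+h)\sim J(t)$.

Let $A_n=\{X_n>t+h+a'n\}$. By (\ref{eq:sumint}), $\sum_n\PP(A_n)\sim J(t)/a'$. By Assumption \ref{B2}, $\sum_{n<n'}\PP(A_n\cap A_{n'})=O(J(t)^2)$. Outside the event in (\ref{eq:lowdev}), $A_n$ implies $S_n>t$. Bonferroni's inequality gives $\liminf\PP(R_\infty>t)/J(t)\ge1/a'$. Letting $a'\downarrow a$ and using Theorem \ref{thm:upper} proves (b).

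{\it (a) implies (c).} Independent sequences are NA, so $F_I\in\mathcal S$ by Proposition \ref{prop:classical}(i). Suppose that (\ref{eq:log}) fails. Then there is $\delta\in(0,1)$ such that
\begin{equation}\label{eq:drop}
J(t)-J(t+\rho(t))\ge\delta J(t)
\end{equation}
for arbitrarily large $t$. Put $N(t)=\lceil2\rho(t)/(a\delta)\rceil$ and $\theta=e^{-a\delta/4}$. Then $\theta^{N(t)}\ge\theta J(t)^{1/2}$, while $N(t)\Fb(t)=o(J(t)^{1/2})$. Starting from $N_0=0$, we can therefore choose $t_k\to\infty$ that satisfy (\ref{eq:drop}) and, with $N_k=N(t_k)$ and $m_k=k(N_{k-1}+1)$,
\begin{equation}\label{eq:choice}
m_k<N_k,\qquad(m_k+1)\Fb(t_k)\le J(t_k)/k,\qquad N_k\Fb(t_k)\le\theta^{N_k}.
\end{equation}

{\it Step 1: construction.} Let $I_k=\{N_{k-1}+1,\ldots,N_k\}$. Take mutually independent variables $\xi_1,\xi_2,\ldots$ and $\sigma_1,\sigma_2,\ldots$. Each $\xi_i$ is uniform on $(0,1)$. The variable $\sigma_k$ equals each $n\in I_k$ with probability $\Fb(t_k)\theta^{-|I_k|}$ and equals $0$ otherwise, which is possible by (\ref{eq:choice}). For $n\in I_k$, set
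$$A_n=\{\sigma_k=n,\ \xi_i\le\theta\text{ for all }i\in I_k\},\qquad\eta_n=\xi_n+\ind_{A_n}.$$
Then $\PP(A_n)=\Fb(t_k)$. The distribution function $G_n$ of $\eta_n$ is continuous, and $G_n(y)\le y$ for $y\ge0$. Hence $U_n=1-G_n(\eta_n)$ is uniform. Almost surely, $\{X_n>t_k\}=A_n$, and $X_n\le q(1-\xi_n)$ outside $A_n$.

{\it Step 2: negative association.} Let $f$ and $g$ be bounded nondecreasing functions of disjoint sets $I',I''\subset I_k$ of coordinates. Write $f(\eta)=f_0+f_1$ with $f_0=f(\xi)$, and likewise $g(\eta)=g_0+g_1$. The events $A_n$, $n\in I_k$, are disjoint. Hence $f_1=\sum_{n\in I'}\ind_{A_n}d_n$, where each $d_n\ge0$ depends only on $(\xi_i)_{i\in I'}$, and similarly for $g_1$. In particular $f_1g_1=0$ and $\EE f_1\EE g_1\ge0$. By independence, $\EE f_0g_0=\EE f_0\EE g_0$ and
$$\EE f_1g_0=\EE f_1\cdot\EE[g_0\mid\xi_i\le\theta\text{ for all }i\in I'']\le\EE f_1\EE g_0.$$
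In the same way, $\EE f_0g_1\le\EE f_0\EE g_1$. Adding these relations shows that $(\eta_n)_{n\in I_k}$ is NA. The blocks are independent, so $\bm U$ is NA.

{\it Step 3: the walk before a large term.} The mean of $q(1-\theta V)$ is a finite number $-a_\theta<-a$. Fix $a<a'<a''<a_\theta$. Let $m_k<n\le N_k$, and condition on $X_n>t_k+an$. This event is $A_n$ together with a condition on $\xi_n$. The other $\xi_i$ in the block are then independent and uniform on $(0,\theta)$, and the earlier blocks keep their law. Moreover,
$$S_{n-1}\le S_{N_{k-1}}+\sum_{N_{k-1}<i<n}q(1-\xi_i).$$
The first term exceeds $\epsilon n$ with probability at most $\varphi(\epsilon n)$. The sum has between $(1-1/k)n$ and $n$ terms. By the law of large numbers, (\ref{eq:depressed}) holds along $(t_k)$ with $\mathcal N_{t_k}=\{m_k+1,\ldots,N_k\}$.

{\it Step 4: the deficit.} Write $t=t_k$ and $N=N_k$. Lemma \ref{lem:reduce} gives
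$$\PP(R_\infty>t)\le\frac{J(t)}a-\sum_{m_k<n\le N}\{\Fb(t+an)-\Fb(t+a'n)\}+o(J(t)).$$
Up to an error of at most $(m_k+1)\Fb(t)=o(J(t))$, the sum is at least
$$\frac1a\int_t^{t+aN}\Fb-\frac1{a'}\int_t^{t+a'N}\Fb\ \ge\ \Big(\frac1a-\frac1{a'}\Big)\int_t^{t+aN}\{\Fb(y)-\Fb(t+aN)\}\,dy.$$
Restrict the last integral to $[t,t+\rho(t)]$. By (\ref{eq:drop}) and $\Fb(t+aN)\le J(t)/(aN)$, it is at least $\delta J(t)-\rho(t)J(t)/(aN)\ge\delta J(t)/2$. Therefore
$$\limsup_{k\to\infty}\frac{\PP(R_\infty>t_k)}{J(t_k)}\le\frac1a-\frac\delta2\Big(\frac1a-\frac1{a'}\Big)<\frac1a,$$
which contradicts (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weibull}]
(i) The upper bound is Theorem \ref{thm:upper}. Since $X_i\ge-c$, each event $\{X_n>t+cn\}$ implies $R_\infty>t$. Bonferroni's inequality and (\ref{eq:sumint}) give the lower bound.

We use the following consequence of Lemma \ref{lem:reduce}, (\ref{eq:scale}) and (\ref{eq:sumint}). If (\ref{eq:depressed}) holds for $\mathcal N_t=\{n:n_0\le n\le m(t)\}$, with $n_0$ fixed and $m(t)/\ell(t)\to\infty$, then
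\begin{equation}\label{eq:limsup}
\limsup_{t\to\infty}\PP(R_\infty>t)/J(t)\le1/a'.
\end{equation}

(ii) Choose $a'<a''<c'<c$, and then $\delta\in(0,1/2)$ with $q(1-2\delta)\le-c'$. For $n\in\mathbb Z$ and $j\ge1$, take independent uniform variables $\xi_n$ and Bernoulli variables $W_{n,j}$ with mean $\delta j^{-2}$. Say that $n$ {\it beats} $n-j$ if $W_{n,j}=1$. Each index is beaten by some later index with the same probability $p\le2\delta$. Let $L_n$ be the length of the initial run of ones in $W_{n,1},W_{n,2},\ldots$. Set $\eta_n=\xi_n-1$ if $n$ is beaten, and $\eta_n=\xi_n+L_n$ otherwise.

As with tournament scores (see Chi, Ramdas and Wang, 2024), the pairs $(W_{n,j},-W_{n,j})$ are NA and independent. The variable $\eta_n$ is a nondecreasing function of $\xi_n$, $(W_{n,j})_j$ and $(-W_{n+j,j})_j$, and different $n$ use disjoint coordinates. Hence $(\eta_n)$ is NA. To justify this with infinitely many coordinates, first set $W_{n,j}=0$ for $j>j_0$; each $\eta_n$ is almost surely unchanged once $j_0$ is large. Let $G$ be the continuous distribution function of $\eta_n$, and put $U_n=1-G(\eta_n)$. This sequence is stationary, uniform and NA.

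A beaten index has $U_n\ge1-2\delta$, so $X_n\le-c'$. Let $m=m(t)=\lceil\sqrt t\,\rceil$. Since $\kappa>1/2$, for large $t$ we have
$$1-G(m)=(1-p)\delta^m/(m!)^2=e^{-O(\sqrt t\log t)}>\Fb(t).$$
Thus $X_n>t$ implies $L_n\ge m$, so the $m$ indices before $n$ are all beaten. For $n\le m$ this gives $S_{n-1}\le-c'(n-1)$, which is at most $-a''n$ when $n$ is at least a fixed $n_0$. Since $m(t)/\ell(t)\to\infty$, (\ref{eq:limsup}) applies.

(iii) The sequence is NA. Put $Q(z)=q(\overline\Phi(z))$. This function is increasing, has polynomial growth, and tends to $-c$ as $z\to-\infty$. Also, $X_n>t$ if and only if $Z_n>z_t$, where $z_t\sim\sqrt2\,t^{\kappa/2}$.

Let $\kappa>2/3$. The stated correlations define a Gaussian sequence by diagonal dominance. Choose $\gamma$ with $1-\kappa<\gamma<\kappa/(2\beta)$, and put $m(t)=t^\gamma$. For $i<n\le m(t)$, given $Z_n=z>z_t$, the variable $Z_i$ is normal with variance at most one and mean at most $-b_t$, where $b_t=\varepsilon t^{-\beta\gamma}z_t\to\infty$. By dominated convergence,
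$$\EE[X_i+c\mid Z_n=z]\le\EE[Q(|Z_1|-b_t)+c]\to0.$$
Markov's inequality for the nonnegative variable $S_{n-1}+c(n-1)$ gives (\ref{eq:depressed}) for every $a''<c$, with a suitable $n_0$. Thus (\ref{eq:limsup}) holds for all $a'\in(a,c)$, and part (i) completes this case.

Let $\kappa\le2/3$. The variance of $Z_1+\cdots+Z_n$ is nonnegative for every $n$, so $\sum_j|r_j|\le1/2$. By dominated convergence,
$$\omega(z):=\sum_{j\ge1}\min\{1,|r_j|z\}=o(z)\qquad\text{as }z\to\infty.$$
Fix $a'>a$ and $\epsilon\in(0,1)$. Choose $A$ so that $f=\min\{Q,A\}$ has $\EE f(Z_1)>-a'$. The function $f$ is bounded, nondecreasing and Lipschitz. Let $A_n=\{X_n>t+a'n\}$ for $\epsilon\ell(t)\le n\le\ell(t)/\epsilon$; the following estimates are uniform in this range.

Let $Z'$ be independent of $(Z_i)$, with the law of $Z_n$ given $A_n$. Then $(Z_i+r_{n-i}(Z'-Z_n))_{i<n}$ has the law of $(Z_i)_{i<n}$ given $A_n$, and $|Z'-Z_n|=O_P(t^{\kappa/2})$. Under this coupling, the conditioned version of $S_{n-1}$ is at least
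$$\sum_{i<n}f(Z_i)-C\omega(|Z'-Z_n|)=n\EE f(Z_1)+o_P(n).$$
Here we used $t^{\kappa/2}=O(\ell(t))$ for the second term. For the first we used Chebyshev's inequality, the covariances of the $f(Z_i)$ being nonpositive. Hence $\PP(S_n>t\mid A_n)\to1$. By Bonferroni's inequality and (\ref{eq:scale}),
$$\liminf_{t\to\infty}\frac{\PP(R_\infty>t)}{J(t)}\ge\frac{e^{-a'\epsilon}-e^{-a'/\epsilon}}{a'}.$$
Letting $\epsilon\downarrow0$ and $a'\downarrow a$, and using part (i), proves (\ref{eq:PV}).
\end{proof}

\end{document}
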